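# Finding Best *k* Policies by Completing Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *k best policies* problem asks for the $k$ deterministic stationary policies of a Markov decision process with the lowest expected cost at the initial state. Dai and Goldsmith proved that the $k$-th best policy differs from an earlier one on a single state. With $n$ states and $m$ state-action pairs, their algorithm performs about $km$ policy evaluations. We strengthen their theorem. After a perturbation that only breaks ties, all but $m-n+1$ policies complete a square whose other three corners come earlier, and each can be evaluated from those corners in $O(n)$ arithmetic operations. We derive two exact, deterministic algorithms for MDPs with rational data. After polynomial preprocessing, the first spends $O(m)$ operations per policy, apart from at most $m-n$ slower steps. The second spends an amortized $O(n\log^3(km))$. Writing out a policy takes $n$ steps, so the second rate is optimal up to the logarithmic factor, and the first is optimal when each state has a bounded number of actions.

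## 1 Introduction

Markov decision processes (MDPs) are the standard model for planning with probabilistic actions. A model seldom records everything its user cares about. It is therefore useful to produce a list of good policies and choose among them afterwards.

Dai and Goldsmith [1] posed this task as the *k best policies* problem for MDPs with cycles. Their main theorem says that each policy on the list, after the first, is one action switch away from an earlier one. Their algorithm, KBI, accordingly evaluates every neighbor of every listed policy. With $n$ states and $m$ state-action pairs, it solves about $m$ linear systems per output. The journal version [2] adds an approximate algorithm. Nielsen and Kristensen [3] had earlier treated finite-horizon problems.

General ranking methods also apply. Lawler's method [4] solves $O(n)$ planning problems per output. Alternatively, one can rank the vertices of the MDP's linear program by pivoting, following Murty [5]. With rank-one updates such as those of Wu and De Loera [6], this takes $O(mn)$ operations per output. That is the best earlier bound we know for general MDPs.

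In this paper, we lower the cost per output to nearly $n$, for any number of actions. The improvement rests on the following property: *with only $m-n+1$ exceptions, the $k$-th best policy and its value function can be reconstructed from three better policies.* We use it first to score all neighbors of a policy in constant time each. We then use it to avoid scoring most neighbors at all. As in [1], policies that differ on any state count as distinct. We break ties differently from [1], which does not change the sequence of values.

Some ingredients are known. The combinatorial part of our structure theorem is an MDP form of the shelling of polytopes [7]. Its count of exceptions also follows from results on grid orientations [8] and on policy iteration [9]. The idea of finding a few exceptional objects by linear programming, and all others from their predecessors, comes from Seidel's convex hull algorithm [10]. Seidel treats the dimension as a constant, whereas here the dependence on the dimension is the cost to be reduced. Our contributions are the evaluation of a policy and its neighborhood from a square, the planar search for the next square, and the resulting bounds.

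## 2 Background

### 2.1 Markov Decision Processes

An MDP $M$ has a set $\mathcal S$ of $n$ non-goal states, an initial state $s_0\in\mathcal S$, and cost-free absorbing goal states. Each $s\in\mathcal S$ has a nonempty finite set $\mathcal A_s$ of actions. We take these sets to be disjoint, write $s(a)$ for the state of action $a$, and let $m=\sum_s|\mathcal A_s|$. Action $a$ has a cost $C(a)$ and a row vector $T_a$ of probabilities of moving to the states of $\mathcal S$. The remaining probability leads to a goal. Discounted problems are a special case.

A *policy* $\pi$ chooses an action $\pi(s)\in\mathcal A_s$ at every state. It is *proper* if it reaches a goal with probability one from every state. To cover all policies, we define the *value* $V_\pi(s)\in[-\infty,\infty]$ as the limit of the discounted cost as the discount factor rises to 1. The limit exists because the discounted cost is a rational function of that factor. It is the usual expected total cost whenever $\pi$ is proper or costs are nonnegative.

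We count arithmetic operations, comparisons and pointer operations at unit cost. A *planner call* finds an exactly optimal policy of an MDP whose policies are all proper. For rational data, linear programming does this in polynomial time [11].

### 2.2 Policy Evaluation

Suppose that all policies are proper. Let $e_s$ be the unit column vector of state $s$, and put $B_a=e_{s(a)}^\top-T_a$. Let $B_\pi$ be the matrix with rows $B_{\pi(s)}$, and let $C_\pi$ be the column of costs of $\pi$. Put $N_\pi=B_\pi^{-1}$. Then $N_\pi(s,t)$ is the expected number of visits to $t$ starting from $s$, including time zero, and $V_\pi=N_\pi C_\pi$.

Given a nonnegative row vector $\mu$ of initial weights, define the *score*, the *occupancy vector* and the *reduced costs* by

$$f(\pi)=\mu V_\pi,\qquad x_\pi=\mu N_\pi\ge\mu,\qquad \Delta_\pi(a)=C(a)-B_aV_\pi .$$

Actions used by $\pi$ have reduced cost zero. For any policies $\pi$ and $\rho$, the identity $V_\rho-V_\pi=N_\rho(C_\rho-B_\rho V_\pi)$ gives

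$$V_\rho-V_\pi=\sum_s\Delta_\pi(\rho(s))\,N_\rho e_s, \tag{1}$$

$$f(\rho)-f(\pi)=\sum_s\Delta_\pi(\rho(s))\,x_\rho(s). \tag{2}$$

## 3 *k* Best Policy Problem

The input is an MDP and an integer $k\ge2$, no larger than the number of policies. The output is a list of $k$ distinct policies in nondecreasing order of $V_\pi(s_0)$, such that no omitted policy has a smaller value than the last. We first deal with ties, improper policies and unreachable states.

**Definition 1.** *An MDP with weights $\mu$ is* regular *if all policies are proper, every entry of $\mu$ is positive, and $\Delta_\pi(a)\neq0$ whenever $\pi$ does not use $a$. A* ranking *is an ordering $\pi_1,\pi_2,\ldots$ of all policies by nondecreasing score.*

**Lemma 1.** *Given any MDP $M$, multiply each $T_a$ by $1-\eta$, add $\eta^{i(n+1)}$ to the cost of the $i$-th action for $i=1,\ldots,m$, and set $\mu=e_{s_0}^\top+\eta^2(1,\ldots,1)$. For all sufficiently small $\eta>0$, the result is regular, and each of its rankings lists the policies in nondecreasing order of their value at $s_0$ in $M$. For rational data, a suitable $\eta$ of polynomial bit length and the perturbed MDP can be computed in $O(mn)$ operations.*

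The proof is in the Appendix. From here on we work with a regular MDP, and all value vectors refer to it.

**Definition 2.** *Let $\pi^a$ be $\pi$ with its action at $s(a)$ replaced by $a$. Two policies are* neighbors *if they differ on exactly one state. An action $a$ is* improving *for $\pi$ if $\Delta_\pi(a)<0$, and the state $s(a)$ is then* improvable. *If $a$ and $b$ are improving actions at different states, the policies $\pi^a$, $\pi^b$ and $(\pi^a)^b$ form a* square below $\pi$.

By (2), neighbors never tie, and $f(\pi^a)<f(\pi)$ exactly when $a$ is improving.

**Definition 3.** *A* box *is a product $\prod_s\mathcal A'_s$ of nonempty sets $\mathcal A'_s\subseteq\mathcal A_s$. For an action $a$ not used by $\pi_1$, the* anchor *of $a$ is the best policy in the box of policies that use $a$.*

Every box has a unique best policy (Lemma 4), so anchors are well defined.

**Theorem 1.** *Let $\pi_1,\pi_2,\ldots$ be a ranking of a regular MDP, and let $k>1$.*

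*(a) For every $i<k$, some action of $\pi_i$ is improving for $\pi_k$. Thus $\pi_k$ has an earlier neighbor that is one switch closer to $\pi_i$.*

*(b) Switching any nonempty set of states of $\pi_k$ to improving actions gives a strictly smaller score. Hence $\pi_k$ has at most $\log_2k$ improvable states.*

*(c) There are exactly $m-n$ anchors. If $\pi_k$ is not an anchor, there is a square of earlier policies below it. No anchor has a square below it.*

*(d) For any square below $\pi_k$, the vector $V_{\pi_k}$ is an affine combination of the three value vectors, and $x_{\pi_k}$ is an affine combination of the three occupancy vectors. Given these six vectors, both combinations can be found in $O(n)$ operations.*

The proof is in the Appendix. Part (a) already implies Theorem 1 of [1] under the tie-breaking rule used there, which prefers a policy closest to those already listed. Indeed, each set $\{\pi:V_\pi(s_0)\le\theta\}$ in the original MDP is an initial segment of a ranking, so it is connected under single switches. Every nonempty proper subset of it therefore has a neighbor in the remainder.

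## 4 Algorithm

Updating $N_\pi$ would cost $n^2$ operations per policy, so our algorithms do not maintain it. Instead they recover the entries they need from value and occupancy vectors. The next lemma is a form of the Sherman–Morrison formula. Equation (3) is a version of the line theorem of Dadashi et al. [12]; see also [6]. For any action $b$, put $q_\pi(b)=B_bN_\pi e_{s(b)}$.

**Lemma 2.** *In a regular MDP, let $\pi=\rho^a\ne\rho$, $s=s(a)$ and $g=f(\pi)-f(\rho)$. Then, for every action $b$,*

$$\frac{V_\pi-V_\rho}{g}=\frac{N_\pi e_s}{x_\pi(s)}=\frac{N_\rho e_s}{x_\rho(s)}, \tag{3}$$

$$N_\pi-N_\rho=(V_\pi-V_\rho)(x_\pi-x_\rho)/g, \tag{4}$$

$$x_\pi(s)=x_\rho(s)/q_\rho(a),\qquad g=x_\pi(s)\,\Delta_\rho(a), \tag{5}$$

$$x_\pi=x_\rho-x_\pi(s)\,(B_a-B_{\rho(s)})N_\rho, \tag{6}$$

$$q_\pi(b)=q_\rho(b)-\big(\Delta_\pi(b)-\Delta_\rho(b)\big)\big(x_\pi(s(b))-x_\rho(s(b))\big)/g. \tag{7}$$

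*Proof.* Applying (1) and (2) in both directions gives (3) and the second half of (5). Multiplying (3) by $B_a$ and using $B_aN_\pi e_s=1$ gives the first half. Next,

$$N_\pi-N_\rho=N_\pi(B_\rho-B_\pi)N_\rho=-N_\pi e_s\,(B_a-B_{\rho(s)})N_\rho .$$

Multiplying by $\mu$ gives (6). Substituting (6) and (3) into the same identity gives (4). Finally, multiply (4) by $B_b$ on the left and by $e_{s(b)}$ on the right to get (7). ∎

### 4.1 Constant Time per Neighbor

We call the first algorithm *k best by squares* (KBS). The *record* of a listed policy $\pi$ holds $f(\pi)$, $V_\pi$, $x_\pi$, $\Delta_\pi$ and $q_\pi$. It also holds an array, indexed by actions, of links to the listed neighbors of $\pi$. By (5), the record gives the score of any neighbor in $O(1)$ operations.

To avoid duplicates we use the partitioning scheme of Hamacher and Queyranne [13]. The set of all policies is partitioned into boxes, each containing exactly one listed policy and each stored as an $m$-bit vector. The *candidate* of a listed policy is its best neighbor within its box, if there is one. Candidates are kept in a heap ordered by score.

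**Algorithm 1.** *k* best by squares (KBS)

```
 1: Input: a regular MDP, k
 2: find π₁, its matrix N and its record; list π₁
 3: give π₁ the box of all policies and insert its candidate
 4: for i ← 2 to k do
 5:     extract the best candidate π = ρ^a, where ρ is its owner; list π
 6:     move the policies that use a from ρ's box to a new box for π
 7:     link π with its listed neighbors
 8:     if there is a square below π then compute V, x, Δ from it
 9:     else compute V, x, Δ using a path from ρ to π₁
10:     compute q by (7)
11:     insert the candidates of ρ and π
```

**Theorem 2.** *On a regular MDP, KBS lists the first $k$ policies of a ranking using one planner call and*

$$O\big(n^3+\min(k,m)\,mn+km\big)$$

*operations. An iteration takes $O(mn)$ operations if it lists an anchor, and $O(m)$ otherwise.*

*Proof.* Assume that the list so far begins a ranking. Let $\nu$ be an unlisted policy of minimum score, and let $\rho$ be the listed policy in its box. Some ranking continues with $\nu$. By Theorem 1(a), $\nu$ has a listed neighbor in that box, and this neighbor must be $\rho$. So the candidate of $\rho$ has score at most $f(\nu)$. All candidates are unlisted, hence line 5 extends the ranking. Line 6 preserves the partition.

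We now bound the work. Lines 2–3 take $O(n^3+mn)$ operations besides the planner call. Lines 6 and 10 and the scans in line 11 take $O(m)$. Heap operations take $O(\log k)=O(m)$, because $k\le2^m$.

*Line 7.* The listed neighbors of $\pi$ are the policies $\pi^b$ with $b$ improving. If $s(b)=s(a)$, then $\pi^b=\rho^b$, which is $\rho$ or is linked to $\rho$. If $s(b)\ne s(a)$, then $\rho$, $\pi^b$ and $\rho^b$ form a square below $\pi$. So $\rho^b$ is listed by Theorem 1(b), and $\pi^b=(\rho^b)^a$ is two links from $\rho$. Trying these links for every $b$ finds all listed neighbors, and a square if one exists, in $O(m)$ operations.

*Line 8.* Theorem 1(d) gives $V_\pi$ and $x_\pi$. Reduced costs are an affine function of the value vector. The coefficients that give $V_\pi$ therefore also give $\Delta_\pi$ from the three stored vectors, in $O(m)$ operations.

*Line 9.* Here $\pi$ is an anchor, so this line runs at most $\min(k,m-n)$ times. By Theorem 1(a), every listed policy other than $\pi_1$ has a listed neighbor closer to $\pi_1$. One is found by checking the $n$ links labeled by actions of $\pi_1$. We thus obtain a path of at most $n$ links from $\rho$ to $\pi_1$ in $O(n^2)$ operations.

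Summing (4) along the path writes $N_\rho$ as $N_{\pi_1}$ plus at most $n$ outer products of known vectors. We can therefore multiply $N_\rho$ by a vector, on either side, in $O(n^2)$ operations. Equations (3), (5) and (6) give $V_\pi$ and $x_\pi$ with two such products. Computing $\Delta_\pi$ from its definition takes $O(mn)$. ∎

### 4.2 Avoiding the Scan of All Actions

KBS still examines every action for every listed policy. Our second algorithm, *k best by planes* (KBP), computes the anchors in advance and searches only for policies that can complete a square.

Fix an order on $\mathcal S$. A *plane* on states $s<t$ is the set of policies that agree with a given policy outside $\{s,t\}$. We write its members as pairs $(a,b)\in\mathcal A_s\times\mathcal A_t$. Within a plane, scores can be read off from crossings of lines.

**Lemma 3.** *For each plane of a regular MDP there are affine functions $L_e:\mathbb R\to\mathbb R$, for $e\in\mathcal A_s\cup\mathcal A_t$, with the following property. For every member $\pi=(a,b)$, the graphs of $L_a$ and $L_b$ pass through $(f(\pi),V_\pi(s))$, and*

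$$\operatorname{slope}(L_a)=\frac{N_\pi(s,t)}{x_\pi(t)}<\frac{N_\pi(s,s)}{x_\pi(s)}=\operatorname{slope}(L_b).$$

*Proof.* Each member defines two lines by the stated point and slopes. Two members that share $a$ are neighbors at $t$. By (3), both assign to $L_a$ the slope of the segment joining their points, so they define the same line. The same argument applies to two members that share $b$, which are neighbors at $s$.

For the inequality, let $h=\sum_u\mu(u)\Pr_\pi[\text{visit }s\mid\text{start at }u]$. Then $x_\pi(s)=hN_\pi(s,s)$. The visits to $t$ include those at time zero and those after the first visit to $s$. Hence $x_\pi(t)\ge\mu(t)+hN_\pi(s,t)>hN_\pi(s,t)$. So the first slope is less than $1/h$, and the second equals $1/h$. ∎

For each listed policy, KBP stores $f(\pi)$, $V_\pi$ and $x_\pi$, but no vector of length $m$. It maintains the following four structures. All search trees are balanced.

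**Neighbors.** Each listed policy, viewed as a string of $n$ actions, is inserted into one trie, and its reversal into another. For each state $s$, the trie nodes for the parts before and after $s$ form a pair that identifies the policy outside $s$. A search tree maps each such pair to the first listed policy that has it. When $\pi$ is listed, $O(n\log(km))$ operations update this structure and return a listed neighbor at each improvable state of $\pi$.

**Open planes.** A plane is *open* once it has two listed members. It then keeps those members in a search tree indexed by pairs $(a,b)$. Each listed policy keeps its open planes in a search tree indexed by $\{s,t\}$.

By Theorem 1(a), a plane through a newly listed policy $\pi$ contains an earlier policy exactly when one of its two states is improvable for $\pi$. For each such plane, we take a listed neighbor $\rho$ at that state and look the plane up in $\rho$'s tree. If it is absent, then $\rho$ was its only listed member, so we open it and register $\rho$. We then register $\pi$.

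**Lines.** An open plane is *active* once its listed members use at least two actions at each of $s$ and $t$. An active plane stores $N_\nu(s,s)$ and $N_\nu(s,t)$ for each listed member $\nu$.

To obtain these entries, suppose that listing $\pi$ activates the plane. By Theorem 1(a), $\pi$ has a listed neighbor $\rho$ in it. Two neighbors alone do not make a plane active, so there are at least two earlier members. They all agree on one of the two states, and $\pi$ differs from them there. Thus $\rho$ is a neighbor of every other listed member, and it has listed neighbors at both $s$ and $t$. Equation (3) gives the two entries for $\rho$, and (4) gives them for each other member in $O(1)$ operations. A member listed later gets its entries from a listed neighbor in the plane, again by (4).

By Lemma 3, we now know $L_e$ for every action $e$ at $s$ or $t$ used by a listed member. The plane keeps these actions in two append-only sequences, one per state, with search trees to prevent repetition. Each action points to the member that introduced it.

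A *block* is a completely filled range of positions $j2^r+1,\ldots,(j+1)2^r$ in one sequence. When a block fills, we compute the lower envelope of its lines if it belongs to $s$, and the upper envelope if it belongs to $t$. For $w$ lines this takes $O(w\log(2w))$ operations.

**Items.** An *item* $(e,J)$ of an active plane consists of an action $e$ from one sequence and a block $J$ of the other. It represents the members that pair $e$ with an action of $J$. Its key is their least score.

If $e\in\mathcal A_s$, Lemma 3 shows that the key is the unique zero of the strictly increasing function $\max_{b\in J}L_b-L_e$. If $e\in\mathcal A_t$, it is the unique zero of the strictly increasing function $L_e-\min_{a\in J}L_a$. Binary search on the envelope finds the key, and a member attaining it, in $O(\log m)$ operations.

Actions are appended one at a time. When $e$ is appended, we partition the current opposite sequence into $O(\log m)$ blocks and create an item $(e,J)$ for each. One heap holds the anchors and the items of all planes.

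**Algorithm 2.** *k* best by planes (KBP)

```
 1: Input: a regular MDP, k
 2: find and evaluate π₁ and all anchors
 3: list π₁; insert the anchors into the heap
 4: while fewer than k policies are listed do
 5:     extract the entry of least key; let π attain that key
 6:     if the entry is an item (e, J) then
 7:         remove π's action from J and split the rest into blocks J'
 8:         insert an item (e, J') for each J'
 9:     if π is not listed then
10:         if π came from an item then evaluate π from a square below it
11:         list π and update the four structures
```

**Theorem 3.** *On a regular MDP, KBP lists the first $k$ policies of a ranking. Its preprocessing takes $m-n+1$ planner calls and $O(mn^3+m\log m)$ operations, independently of $k$. The rest takes*

$$O\big(kn\log k\,\log m\,\log(km)\big)$$

*operations.*

*Proof.* In an active plane, each pair of actions from the two sequences enters exactly one item, when the later of the two is appended. It stays in exactly one item of that plane until it is extracted in line 5, and it never returns. Every extracted policy is listed by the end of that iteration.

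Assume that the list so far begins a ranking, and let $\nu$ be an unlisted policy of minimum score. If $\nu$ is an anchor, it is in the heap. Otherwise, Theorem 1(c) gives a square of listed policies below $\nu$. They make their plane active, and they put both actions of $\nu$ in its sequences. So an item represents $\nu$. In either case the policy $\pi$ of line 5 has $f(\pi)\le f(\nu)$. If $\pi$ is unlisted, listing it therefore extends the ranking.

Suppose that an unlisted $\pi=(a,b)$ comes from an item. The members that introduced its actions have the forms $(a,b')$ and $(a',b)$. They are listed neighbors of $\pi$, so $a'$ and $b'$ are improving. By Theorem 1(b), $(a',b')$ is also listed, and we find it in the plane's search tree. Line 10 then takes $O(n)$ further operations by Theorem 1(d). This also shows that no anchor is first listed through an item. The test in line 9 is therefore needed only for items, where it is one search in the plane's tree.

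Let $R$ be the final number of pairs consisting of an open plane and one of its listed members. By Theorem 1(b), a new policy is registered in at most $n\log_2k$ planes. Each such registration causes at most one other. Hence

$$R\le2kn\log_2k .$$

Each of these $R$ pairs accounts for $O(1)$ tree operations, at most two appended actions, and at most one extraction of an item. An appended action lies in $O(\log m)$ blocks, so it contributes $O(\log^2m)$ operations to building envelopes. Each append or extraction creates $O(\log m)$ items. Computing a key and performing a heap operation take $O(\log(km))$.

These costs total $O(R\log m\log(km))$. Anchor extractions, neighbor lookups, evaluation and output add $O(kn\log(km))$. Finally, preprocessing makes one planner call and one matrix inversion for $\pi_1$ and for each anchor, and builds the heap. ∎

By Lemma 1, both algorithms solve the $k$ best policies problem, within the same bounds, for every MDP with rational data. Their numbers do not grow with $k$. Every entry of $N_\pi$, $V_\pi$, $x_\pi$, $\Delta_\pi$ and $q_\pi$ has polynomial bit length by Cramer's rule. Every other quantity is given by a formula of polynomial size in such entries and the input. With fractions in lowest terms, the bit complexity thus exceeds the operation count by a factor polynomial in the size of the MDP.

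## 5 Comparison

Our comparison is analytical; we report no experiments. We ask how the new bounds compare with earlier ones, and how much room remains.

### 5.1 Comparing KBS and KBP with Earlier Algorithms

Table 1 gives the cost per listed policy. The earlier methods are charged for dense transition vectors, with policy evaluation by Gaussian elimination.

**Table 1.** Amortized cost per policy, omitting additive terms bounded independently of $k$.

| Algorithm | Any number of actions | $m=O(n)$ |
|---|---|---|
| Lawler's method [4] | $O(n)$ planner calls | $O(n)$ planner calls |
| KBI [1], evaluations only | $O(mn^3)$ | $O(n^4)$ |
| Pivoting with rank-one updates [5,6] | $O(mn)$ | $O(n^2)$ |
| KBS | $O(m)$ | $O(n)$ |
| KBP | $O(n\log^3(km))$ | $O(n\log^3(kn))$ |

When $m=O(n)$, KBS needs one planner call and $O(n^3+kn)$ operations in all. Once $\pi_1$ is known, listing the $n^2$ best policies takes the same order of operations as evaluating one policy by Gaussian elimination.

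### 5.2 The Room for Further Improvement

Writing out $k$ policies takes $kn$ steps. Thus KBS has the optimal rate when $m=O(n)$, and KBP is always within a factor $O(\log^3(km))$ of it.

One might hope to do better by asking only for the $k$-th best value. A polynomial saving there would carry over to minimum-weight clique, a problem used as a basis for conditional lower bounds [14]. This reduction counts word-RAM time, unlike our upper bounds.

**Proposition 1.** *Let $0<\varepsilon\le1$. Suppose that the $k$-th best value can be found in time $O(n^c+kn^{1-\varepsilon})$ for acyclic MDPs with at most two actions per state and $O(\log n)$-bit data. Then, for each fixed integer $r\ge\max(3,c+1)$, the minimum weight of an $r$-clique in a complete graph on $\ell$ vertices, with polynomially bounded positive integer edge weights, can be found in time $O(\ell^{r-\varepsilon})$.*

*Proof.* Let the weights $w(u,v)$ be at most $W$, and put $\delta=1/(4\ell^3W^2)$. The initial state moves at no cost to a uniformly random vertex. Each vertex $u$ has two actions. *Skip* goes to the goal at no cost. *Take* costs 1, moves to each $v>u$ with probability $\delta w(u,v)$, and otherwise goes to the goal.

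Consider the policy that takes exactly the vertices in $U$, and let $w(U)$ be the total edge weight within $U$. Summing over increasing sequences in $U$ gives

$$\ell\,V(s_0)=|U|+\delta w(U)+E,\qquad 0\le E\le\sum_{j\ge2}\ell(\ell W\delta)^j\le\delta/2 .$$

Since $\delta w(U)+E<1$, policies are ordered first by $|U|$ and then by $w(U)$. For $k=1+\sum_{j<r}\binom{\ell}{j}=O(\ell^{r-1})$, the $k$-th best policy is a minimum-weight $r$-clique. Its weight is $\lfloor(\ell V(s_0)-r)/\delta\rfloor$. ∎

## 6 Conclusions

We have made three main contributions. First, we strengthened the single-switch theorem of Dai and Goldsmith: in a regular MDP, all but $m-n+1$ policies can be evaluated from a square of better policies in $O(n)$ operations. Second, KBS uses this to list policies at a rate of $O(m)$ operations each. Third, KBP reaches an amortized rate of $O(n\log^3(km))$ after polynomial preprocessing. A perturbation extends both algorithms to all MDPs with rational data.

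Several questions remain. The logarithmic factors in KBP may be removable. Our analysis assumes exact arithmetic, and the behavior of the updates in floating point needs study. Our bounds also do not cover the variant that identifies policies agreeing on all states reachable from $s_0$, which includes the $k$ shortest simple paths problem.

## Appendix

We first justify the perturbation. We then prove three lemmas about regular MDPs, from which Theorem 1 follows.

*Proof (Lemma 1).* Treat $\eta\in(0,1)$ as a variable. Every policy of the perturbed MDP is proper, so $d_\pi=\det B_\pi\neq0$. By the Schur complement formula,

$$d_\pi\Delta_\pi(a)=\det\begin{pmatrix}B_\pi&C_\pi\\B_a&C(a)\end{pmatrix},\qquad p_\pi:=d_\pi f(\pi)=-\det\begin{pmatrix}B_\pi&C_\pi\\ \mu&0\end{pmatrix}.$$

Both are polynomials in $\eta$.

Suppose that $\pi$ does not use $a$, and expand the first determinant along its last column. Each cofactor has degree at most $n$. The original costs contribute only to degrees $0,\ldots,n$. The perturbation of the $i$-th action contributes only to degrees $i(n+1),\ldots,i(n+1)+n$. These ranges are disjoint, and the cofactor for $a$ is $d_\pi$. So $d_\pi\Delta_\pi(a)$ is not the zero polynomial.

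The rows of $N_\pi$ sum to at most $1/\eta$, while costs and weights are perturbed by $O(\eta^2)$. Hence $f(\pi)$ is within $O(\eta)$ of the cost of $\pi$ from $s_0$ in $M$ with discount factor $1-\eta$. It therefore tends to the value of $\pi$ in $M$ as $\eta\to0$. If $\pi$ has a smaller value than $\rho$ in $M$, then $f(\pi)<f(\rho)$ for all small $\eta$.

It thus suffices to choose $\eta$ so that no nonzero polynomial of the form $d_\pi\Delta_\pi(a)$ or $p_\pi d_\rho-p_\rho d_\pi$ has a root in $(0,\eta]$. There are finitely many such polynomials, so every sufficiently small $\eta$ works.

For rational data, let $D$ be the product of all denominators, let $C_{\max}$ be the largest absolute cost in $M$, and put

$$K=\big(D(n+C_{\max}+4)\big)^{n+1}.$$

Measure a polynomial by the sum of the absolute values of its coefficients. The measure of a determinant is at most the product, over its rows, of the total measure of the row. So $D^{n+1}$ times any of $d_\pi$, $p_\pi$ and $d_\pi\Delta_\pi(a)$ has integer coefficients and measure at most $K$.

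After scaling, every polynomial in question therefore has integer coefficients and measure at most $2K^2$. On $(0,1/(4K^2)]$, its lowest nonzero term exceeds all the others together in absolute value. So $\eta=1/(4K^2)$ works. It has polynomial bit length, and the construction takes $O(mn)$ operations. ∎

**Lemma 4.** *If $\rho\ne\pi$ and $f(\rho)\le f(\pi)$, then some action of $\rho$ is improving for $\pi$. Consequently every box has a unique best policy, which is its only member with no improving action allowed by the box.*

*Proof.* In (2), each state where the policies differ contributes a nonzero term, and all other terms vanish. The sum is at most zero, so some term is negative.

Now let $\rho$ be a best policy of a box. It has no improving action in the box. By the first claim, every other member has one, and so is not best. ∎

**Lemma 5.** *The policies with exactly one improvable state are the anchors, and there are $m-n$ of them.*

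*Proof.* By Lemma 4, only $\pi_1$ has no improvable state. The anchor of $a$ differs from $\pi_1$ and has no improving action outside $s(a)$. Its only improvable state is therefore $s(a)$. The anchor thus determines $a$, so the $m-n$ actions not used by $\pi_1$ have distinct anchors.

Conversely, suppose that $s$ is the only improvable state of $\pi$. By Lemma 4, $\pi$ is the best policy that uses $\pi(s)$. Since $\pi\ne\pi_1$, the policy $\pi_1$ does not use this action. So $\pi$ is its anchor. ∎

**Lemma 6.** *Let $a\in\mathcal A_s$ and $b\in\mathcal A_t$ be actions not used by $\pi$, with $s\ne t$. Put $\rho=\pi^a$, $\sigma=\pi^b$ and $\tau=(\pi^a)^b$. There are numbers $\lambda_1,\lambda_2,\kappa_1,\kappa_2$ such that*

$$V_\pi=V_\tau+\lambda_1(V_\rho-V_\tau)+\lambda_2(V_\sigma-V_\tau),$$

$$x_\pi=x_\tau+\kappa_1(x_\rho-x_\tau)+\kappa_2(x_\sigma-x_\tau).$$

*They can be computed from the vectors of $\rho$, $\sigma$ and $\tau$ in $O(n)$ operations.*

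*Proof.* The $n-2$ independent equations $B_{\pi(u)}V=C(\pi(u))$, for $u\notin\{s,t\}$, define a two-dimensional affine space containing all four value vectors. By (1),

$$V_\tau-V_\rho=\Delta_\rho(b)N_\tau e_t,\qquad V_\tau-V_\sigma=\Delta_\sigma(a)N_\tau e_s .$$

These are nonzero multiples of different columns of an invertible matrix. So $V_\rho$, $V_\sigma$ and $V_\tau$ form an affine basis of the space.

Since $B_\pi$ is invertible, $V_\pi$ is the only point of the space that also satisfies the equations for $u=s$ and $u=t$. These two equations form a nonsingular $2\times2$ system for $\lambda_1,\lambda_2$. Writing it down takes $O(1)$ inner products of length $n$.

For occupancies, let $F$ consist of $a$, $b$ and the $n$ actions of $\pi$. For each of the four policies $\nu$, define $y_\nu\in\mathbb R^F$ by $y_\nu(e)=x_\nu(s(e))$ if $\nu$ uses $e$, and $y_\nu(e)=0$ otherwise. All four vectors satisfy

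$$\sum_{e\in F}y(e)B_e=\mu .$$

This system has rank $n$ and $n+2$ unknowns, so its solutions form a two-dimensional affine space. The difference $y_\rho-y_\tau$ is positive at $\pi(t)$ and zero at $\pi(s)$. The difference $y_\sigma-y_\tau$ is positive at $\pi(s)$ and zero at $\pi(t)$. Hence $y_\rho$, $y_\sigma$ and $y_\tau$ form an affine basis.

The only solution with $y(a)=y(b)=0$ is $y_\pi$. These two conditions form a nonsingular $2\times2$ system for $\kappa_1,\kappa_2$, whose entries come directly from the three occupancy vectors. Summing coordinates over the actions of each state maps $y_\nu$ to $x_\nu$, which gives the formula for $x_\pi$. ∎

*Proof (Theorem 1).* Part (a) is Lemma 4 with $\rho=\pi_i$ and $\pi=\pi_k$.

For (b), every nonzero term of (2) is negative after such a switch. If $\pi_k$ has $j$ improvable states, choose one improving action at each. This produces $2^j-1$ distinct earlier policies, so $2^j\le k$.

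For (c), Lemmas 4 and 5 show that there are $m-n$ anchors, and that $\pi_k$ has at least two improvable states exactly when it is not an anchor. By (b), the three policies of a square below it come earlier.

Part (d) is Lemma 6. ∎
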